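# Nearest Neighbor Classification Without Smoothness: An Exact Worst-Case Bound for Each Feature Distribution

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The Cover–Hart formula for the large sample error of the nearest neighbor rule can fail when the posterior probabilities are only measurable. For independent, identically distributed samples in a separable metric space, with finitely many categories, we find its exact worst-case defect under each feature distribution. The defect is the limiting share of selections that go to unboundedly popular sample points. Suppose, more generally, that any sample within $c$ times the nearest distance may be selected. A single rule, whose selection uses neither the categories nor the distribution, then has the smallest worst-case defect under every feature distribution. Even a selector who is told the correct answer can be forced to err that often. For infinite-dimensional Gaussian features in any separable Banach space, the defect is one below, and zero above, a critical value of $c$ given by two rate functions. For Brownian motion in $L^2[0,1]$ this value is $16\Gamma(3/4)/(3\sqrt\pi\,\Gamma(1/4))\approx1.017$. Its maximum over such Gaussian laws in Hilbert space is an explicit constant, approximately $1.035$.**

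## I. Introduction

A nearest neighbor rule needs a sample that is close to the unclassified point, and it needs that sample to be representative. Cover and Hart [1] proved closeness in every separable metric space. They sought the weakest conditions on the statistics for the second requirement, and showed that continuity of the class densities is enough. Their bound of twice the Bayes risk follows.

Stone [2] and Devroye [3] removed the continuity assumption in Euclidean space. In general it cannot be removed. Cérou and Guyader [4] connected the problem with the Lebesgue density theorem, which can fail even for Gaussian measures [5]; a spectral condition in Hilbert space is given in [6]. Pestov [7] proved that a complete separable space has the Cover–Hart property for *all* distributions exactly when it is sigma-finite dimensional in the sense of Nagata. For a *given* feature distribution, Györfi, Pestov, Walk, and Weiss [8] obtain consistency from moment bounds on the density of the selected neighbor. Pointwise convergence is studied in [9]. Prototype rules, which do not confine the vote to near neighbors, are consistent in every separable space [10], [11].

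We fix the feature distribution and ask three questions. By exactly how much can the Cover–Hart formula fail? How much of the failure can be avoided by selecting a slightly more distant neighbor? What must the selector know?

Theorem 2 gives the exact worst-case failure for every allowed increase in distance. It also shows that the best selector need know nothing but the distances in the sample. The proof rests on a finite sample duality, Theorem 1, whose constants do not depend on the space or the distribution. Theorems 3 and 4 determine the increase in distance that infinite-dimensional Gaussian features require. Section IX treats growing numbers of neighbors.

Sample points that are selected very often are known as hubs [12], and equalizing degrees is a familiar device in the construction of neighbor graphs [13]. Our results give an exact sense in which hubs are the only obstruction and equalizing is the best remedy.

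## II. The Balanced Neighbor Rule

Let $(x_0,\theta_0),\ldots,(x_n,\theta_n)$ be independent and identically distributed. The features have law $\mu$ on a separable metric space $(X,d)$, and the categories lie in $\{1,\ldots,M\}$, $M\ge2$. The category $\theta=\theta_0$ of $x=x_0$ is to be estimated. Balls $B(x,r)$ are closed, and sets and functions are Borel.

Fix $c\ge1$ and integers $1\le k=k_n\le n$ with $k_n/n\to0$. Let $r_i$ be the distance from $x_i$ to its $k$th nearest neighbor among the other $n$ points. The *candidates* of $i$ are

$$C_i=\{j\ne i:\ d(x_i,x_j)\le c\,r_i\}.$$

An *assignment* chooses a $k$-element set $J_i\subset C_i$ for each $i=0,\ldots,n$. The *load* $\ell_j$ is the number of $i$ with $j\in J_i$. An assignment is *balanced* if it minimizes $\sum_j\ell_j^2$.

The *balanced rule* draws a balanced assignment uniformly at random and takes the plurality vote of $\theta_j$, $j\in J_0$. If $c=1$ and there are no distance ties, it is the ordinary $k$-NN rule.

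For comparison, a *selector* is any procedure that chooses $k$ members of $C_0$ to vote. It may know the joint distribution and all the categories, including $\theta$. It is *blind* if, given the features, its choice is independent of the categories.

Define the overload and the *hub mass* of the balanced rule by

$$O_n(T)=E\,(\ell_0/k-T)_+,\qquad h=\lim_{T\to\infty}\limsup_{n\to\infty}O_n(T).\tag{1}$$

The number $h$ depends only on $\mu$, the metric, $c$, and $\{k_n\}$. Since $E\ell_0=k$, we have $0\le h\le1$, and $h=0$ exactly when the variables $\ell_0/k$ are uniformly integrable. Exchangeability gives, for every set $A$ and every $T\ge0$,

$$E\,\frac1k\sum_{j\in J_0}1_A(x_j)=E\Big[\frac{\ell_0}{k}1_A(x_0)\Big]\le O_n(T)+T\mu(A).\tag{2}$$

## III. Optimality of Balanced Assignments

A balanced assignment minimizes the overload at all levels at once. This is a standard property of optimal semi-matchings [14]. We give the argument for general $k$.

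*Lemma 1*

For every $t\ge0$, a balanced assignment minimizes $\sum_j(\ell_j-t)_+$ among all assignments.

*Proof:* By linear interpolation we may take $t$ to be an integer. Write $j\to j'$ if some $i$ has $j\in J_i$ and $j'\in C_i\setminus J_i$. Let $U$ consist of the points of load greater than $t$ and all points reachable from them.

Suppose a point of $U$ has load less than $t$. Making the indicated exchanges along a simple path to it moves one unit from a load of at least $t+1$ to a load of at most $t-1$. This lowers the sum of squares, which is impossible. Hence

$$\sum_j(\ell_j-t)_+=\sum_{j\in U}\ell_j-t|U|.$$

Any $i$ that selects a point of $U$ has selected all its candidates outside $U$. Thus no assignment puts less total load on $U$, and the lemma follows. ∎

## IV. The Bayes Risk and the Cover–Hart Value

A *labeling* is a posterior probability vector $\eta(x)=(\eta_1(x),\ldots,\eta_M(x))$. Put

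$$R^*=E\big[1-\max_i\eta_i(x)\big],\qquad R=E\Big[1-\sum_i\eta_i(x)^2\Big].$$

The first is the Bayes risk. The second is the limiting NN risk found in [1] under continuity. The inequalities

$$R^*\le R\le R^*\Big(2-\frac{M}{M-1}R^*\Big),\tag{3}$$

also proved in [1], are algebraic and hold for every labeling. The issue is whether the actual probability of error $R(n)$ approaches $R$.

## V. Convergence of Near Neighbors

Let $\nu(A)$ be the number of candidates of $x$ lying outside $A$, and put

$$\tau_n(A)=E\,(1-\nu(A)/k)_+.$$

This is the expected fraction of votes that every selector is forced to take from $A$. We show that overload, which is a property of the random sample, is accounted for by a small set chosen before the sample is drawn.

*Theorem 1 (Finite Sample Duality)*

For every set $A$ and every $T\ge0$,

$$\tau_n(A)\le O_n(T)+T\mu(A).\tag{4}$$

Conversely, for every $n$, every $0<\varepsilon\le1$, and every integer $m\ge1$, there is a nonrandom set $A$ with $\mu(A)\le\varepsilon$ and

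$$O_n(8m^3/\varepsilon)\le\tau_n(A)+3/m.\tag{5}$$

*Remark:* Artstein's theorem [15] describes the possible laws of a point selected from a random set. Here more is needed, because the $n+1$ selections share one sample and their actual loads must be controlled.

*Proof:* Inequality (4) follows from (2). For (5) we begin with a construction on the population.

Let $D\subset X\times X$ and $q,b>0$. Consider the functions $0\le w\le1_D$ that satisfy, almost everywhere,

$$\int w(x,y)\,\mu(dy)\le q,\qquad\int w(x,y)\,\mu(dx)\le q/b.\tag{6}$$

They form a weakly compact subset of $L^2(\mu\times\mu)$, so one of them has maximal integral. Let $\alpha(x)$ and $\alpha'(y)$ be its slacks in (6). Adding $\min\{\alpha(x),\alpha'(y),1_D-w\}$ to $w$ preserves the constraints, so this minimum vanishes almost everywhere.

The set $A_D=\{\alpha'=0\}$ has measure at most $b$, because the total integral is at most $q$. Call $x$ *full* if $\alpha(x)=0$. For almost every $x$ that is not full,

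$$w(x,y)=1\quad\text{for almost every }y\notin A_D\text{ with }(x,y)\in D.\tag{7}$$

Now, for $1\le a<m$, let $u_a(x)$ be the smallest $u$ with $P\{r_0\le u\mid x\}\ge a/m$. Put $u_0=-\infty$ and $u_m=\infty$. Then

$$P\{u_{a-1}(x)<r_0<u_a(x)\mid x\}\le1/m,\qquad 1\le a\le m.\tag{8}$$

For $a=1,\ldots,m$, apply the construction to

$$D_a=\{(x,y):d(x,y)\le c\,u_a(x)\},\qquad q=4mk/n,\qquad b=\varepsilon/m.$$

Call the resulting functions $w_a$. Let $w=\max_a w_a$ and $A=\bigcup_aA_{D_a}$, so that $\mu(A)\le\varepsilon$. Given the features, mark each ordered pair $(i,j)$, $i\neq j$, independently with probability $w(x_i,x_j)$.

We shall use the following consequence of Chebyshev's inequality:

$$Z\text{ binomial},\ EZ\ge\Lambda k\quad\Longrightarrow\quad P\{Z<k\}\le4/\Lambda.\tag{9}$$

If $x$ is full at no level, then (7) at level $m$ shows that all its candidates outside $A$ are marked, almost surely. Otherwise let $a$ be the first level at which $x$ is full. There are three cases.

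1. If $r_0\le u_{a-1}(x)$, then all candidates outside $A$ are marked, by (7) at level $a-1$.
2. If $r_0\ge u_a(x)$, then every sample point in $B(x,cu_a(x))$ is a candidate. Given $x$ alone, the number of marked points in this ball is binomial with mean at least $4mk$. It is less than $k$ with probability at most $1/m$.
3. The remaining case has probability at most $1/m$, by (8).

If $\nu_i$ denotes the number of marked candidates of $i$, it follows that

$$E\,(1-\nu_i/k)_+\le\tau_n(A)+2/m.$$

Form an assignment by taking as many marked candidates as possible and filling the remaining places arbitrarily. Let $Z_j$ be the number of marked pairs ending at $j$. Comparing with this assignment in Lemma 1, we obtain

$$O_n(T)\le\tau_n(A)+2/m+E\,(Z_0-Tk)_+/k.$$

Given $x_0$, the variable $Z_0$ is binomial. By (6) its mean is at most $Lk$, where $L=4m^3/\varepsilon$. Therefore

$$E\,(Z_0-2Lk)_+\le Ee^{Z_0-2Lk}\le e^{-(3-e)Lk}\le e^{-m}\le1/m.$$

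Taking $T=2L$ proves (5). ∎

Passing to the limit in (4) and (5) gives

$$h=\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \sup_{\mu(A)\le\varepsilon}\tau_n(A).\tag{10}$$

We can now measure how representative the selected neighbors are. With $\|p\|_{TV}=\frac12\sum_i|p_i|$, put

$$\Delta_n=E\,\frac1k\sum_{j\in J_0}\|\eta(x_j)-\eta(x)\|_{TV}.$$

*Lemma 2*

For every labeling, $\limsup_n\Delta_n\le h$. For every $\varepsilon>0$ there is a single set $A$ with $\mu(A)\le\varepsilon$ and $\limsup_n\tau_n(A)\ge h$.

*Proof:* By Lusin's theorem, the restriction of $\eta$ to some closed set $F$ with $\mu(F^c)\le\varepsilon$ is continuous. For almost every $x$, all balls of positive radius about $x$ have positive measure [1]. Since $k/n\to0$, the law of large numbers gives $r_0\to0$ in probability, given such an $x$.

Thus the terms of $\Delta_n$ with $x,x_j\in F$ contribute $o(1)$. By (2), the others contribute at most $O_n(T)+(T+1)\varepsilon$. Let $n\to\infty$, then $\varepsilon\to0$, then $T\to\infty$.

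For the second assertion, use (10) to choose $n_1<n_2<\cdots$ and sets $A_j$ with $\mu(A_j)\le\varepsilon2^{-j}$ and $\tau_{n_j}(A_j)\ge h-1/j$. Since $\tau_n$ increases with the set, $A=\bigcup_jA_j$ will do. ∎

## VI. Probability of Error

*Theorem 2*

Let $k=1$, let $c\ge1$, and let $\mu$ be any distribution on a separable metric space.

(a) The error $R(n)$ of the balanced rule satisfies

$$\sup_\eta\ \limsup_{n\to\infty}|R(n)-R|=h.\tag{11}$$

In particular, for every labeling,

$$\limsup_{n\to\infty}R(n)\le R^*\Big(2-\frac M{M-1}R^*\Big)+h.\tag{12}$$

(b) For every $\varepsilon>0$ there is a labeling with $R^*=0$ on which the error of every selector has upper limit at least $h-\varepsilon$.

(c) For every $\varepsilon>0$ and $0\le b<(M-1)/M$, there is a labeling with $R^*=b$ on which the error of every blind selector has upper limit at least

$$b\Big(2-\frac{Mb}{M-1}\Big)+(h-\varepsilon)\Big(1-\frac{Mb}{M-1}\Big)^2.$$

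*Remarks:* The additive constant in (12) is the best possible for each $\mu$ separately. For the ordinary NN rule without ties, the Cover–Hart bound holds for all labelings if and only if the in-degrees of the nearest neighbor graph are uniformly integrable.

Part (b) has a further consequence. Suppose that, for each noiseless labeling, a candidate of the correct category merely *exists* with probability tending to one. Then $h=0$. The balanced rule therefore finds such a candidate without looking at any categories, and it attains the Cover–Hart value on every noisy labeling as well.

*Proof:* If a blind selector chooses $x'$, its probability of error given $x,x'$ is $1-\sum_i\eta_i(x)\eta_i(x')$. Since $0\le\eta_i\le1$, this differs from $1-\sum_i\eta_i(x)^2$ by at most $\|\eta(x')-\eta(x)\|_{TV}$. For the balanced rule, then, $|R(n)-R|\le\Delta_n$. Lemma 2 and (3) give the upper bounds in (a).

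Take the set $A$ of Lemma 2. With probability at least $\tau_n(A)-\varepsilon$, the point $x$ lies outside $A$ and all its candidates lie inside. Assign category 2 to $A$ and category 1 to its complement. Every selector errs on this event. This proves (b), and it gives equality in (11) because $R=0$.

For (c), give the category just assigned probability $1-b$, and give each other category probability $b/(M-1)$. If $x$ and $x'$ lie on the same side of $A$, the conditional error is $b(2-Mb/(M-1))$. If they lie on opposite sides, it is larger by $(1-Mb/(M-1))^2$. ∎

## VII. Gaussian Features

Let $\mu$ be a Gaussian measure on a separable Banach space. We may assume that it is centered and that its support is the whole space. Define

$$I_1(r)=E[-\log\mu(B(x,r))],$$

$$I_2(r)=\inf\{I(x;y):\ x\sim\mu,\ y\sim\mu,\ \|x-y\|\le r\text{ a.s.}\},$$

where $I(x;y)$ is mutual information.

Regard the sample as a random codebook. Then $I_1$ measures the rate needed to find some codeword within distance $r$, as in coding with a mismatched codebook [16]. Dereich and Lifshits [17] proved that $-\log\mu(B(x,r))$ has a deterministic asymptotic equivalent. The function $I_2$ is a rate distortion function with a prescribed output law, as in [18]. It measures the rate needed to find a codeword that is also typical of $\mu$. Put

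$$c^*=\inf\{c\ge1:\ I_2(cr)\le I_1(r)\text{ for all sufficiently small }r\}.\tag{13}$$

*Theorem 3*

Let $\mu$ be a Gaussian measure with infinite-dimensional support in a separable Banach space. If $c>c^*$, then $h=0$. If $1\le c<c^*$ and $k_n$ is nondecreasing, in particular if $k=1$, then $h=1$.

The proof requires two lemmas. A *partial coupling of range $r$* is a function $f(x,y)\ge0$ that vanishes for $d(x,y)>r$ and whose $\mu$-integral in either variable is at most one almost everywhere. Its *mass* is its double integral.

*Lemma 3*

Let $\mu$ be any distribution on a separable metric space.

(a) Suppose that for every $0<\gamma<1$ and all sufficiently small $p>0$ there is an $r$ such that

- $\mu(B(x,r))\le\gamma p$ with probability at least $1-\gamma$, and
- some partial coupling of range $cr$ and mass at least $1-\gamma$ is bounded by $\gamma/p$.

Then $h=0$.

(b) Suppose that $k_n$ is nondecreasing, and that for every $0<\gamma<1$ there are arbitrarily small $p>0$, each with an $r$ and a set $A$, such that

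- $\mu(B(x,r))\ge p/\gamma$ with probability at least $1-\gamma$, and
- $\mu(A)\le\gamma$, and $\mu(B(x,cr)\setminus A)\le\gamma p$ for almost every $x\notin A$.

Then $h=1$.

*Proof:* In (a) take $p=k/n$. By Markov's inequality, $r_0>r$ with probability at least $1-2\gamma$. For any set $A$, the function $\int_{A^c}f(x,y)\,\mu(dy)$ is at most one and has mean at least $1-\gamma-\mu(A)$. It is therefore at least $1/2$ outside a set of measure $2\gamma+2\mu(A)$.

For such $x$ we have $\mu(B(x,cr)\setminus A)\ge p/(2\gamma)$. By (9), this set contains at least $k$ sample points with probability at least $1-8\gamma$. Hence $\tau_n(A)\le2\mu(A)+12\gamma$, and (10) gives $h=0$.

For (b), observe that when $k_n$ is nondecreasing, the last $n$ with $k_n/n\ge p$ satisfies

$$p\le k_n/n\le2p,\tag{14}$$

and this $n$ tends to infinity as $p\to0$. For this $n$, (9) gives $r_0\le r$ with probability at least $1-9\gamma$. For $x\notin A$, the expected number of sample points in $B(x,cr)\setminus A$ is at most $\gamma k$. Thus $\tau_n(A)\ge1-11\gamma$, and (10) gives $h=1$. ∎

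The next lemma is a coding theorem and strong converse for each of the two rates. Its constant is independent of the dimension and the norm.

*Lemma 4*

Let $\mu$ be as in Theorem 3. Let $0<\gamma,\delta<1$, $C=8/(\gamma\delta)$, $r>0$, and $L\in\mathbb R$.

1. If $I_1(e^{-\delta}r)\le L$, then $\mu(B(x,r))\ge e^{-L-C}$ with probability at least $1-\gamma$.
2. If $I_1(e^{\delta}r)>L$, then $\mu(B(x,r))\le e^{-L+C}$ with probability at least $1-\gamma$.
3. If $I_2(e^{-\delta}r)\le L$, then some partial coupling of range $r$ and mass at least $1-\gamma$ is bounded by $e^{L+C}$.
4. If $I_2(e^{\delta}r)>L$, then there is a set $A$ with $\mu(A)\le\gamma$ such that $\mu(B(x,r)\setminus A)\le e^{-L+C}$ for $x\notin A$.

Moreover, $I_1$ is finite, and

$$I_1(e^{-\delta}r)-I_1(r)\to\infty\quad\text{as }r\to0.\tag{15}$$

*Proof:* We first prove assertions 1–4 for the standard Gaussian measure on $\mathbb R^D$ with an arbitrary norm. The Euclidean norm is written $|\cdot|$.

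*Potentials.* Let $\mathcal K$ be the class of even functions $\psi$ such that $\psi$ and $|x|^2/2-\psi$ are both convex. Such a function is continuously differentiable and satisfies $|\nabla\psi(x)|^2\le\langle x,\nabla\psi(x)\rangle$. Indeed, if $\psi$ is smooth, then $\nabla\psi(x)=Hx$ for an average $H$ of Hessians, with $0\le H\le I$. The general case follows by mollification. The Gaussian Poincaré inequality now gives

$$\operatorname{Var}\psi\le E|\nabla\psi|^2\le V(\psi),\qquad V(\psi)=E\langle x,\nabla\psi(x)\rangle.\tag{16}$$

Define

$$S\psi(x)=-\log\int_{B(x,r)}e^{\psi(y)}\mu(dy).$$

This operator preserves $\mathcal K$. (Preservation of convexity by such operators is used in [19].) Evenness is clear. Convexity of $S\psi$ follows from Prékopa's theorem that a convolution of log-concave functions is log-concave. Finally, up to a constant,

$$\frac{|x|^2}2-S\psi(x)=\log\int_{\|u\|\le r}\exp\Big(\psi(x+u)-\langle x,u\rangle-\frac{|u|^2}2\Big)du,\tag{17}$$

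which is convex by Hölder's inequality.

The set $\{\psi\in\mathcal K:\psi(0)=0\}$ is convex and compact under locally uniform convergence. The map $\psi\mapsto S\psi-S\psi(0)$ is continuous on it, and so has a fixed point by the Schauder–Tychonoff theorem. Since $S(\psi+a)=S\psi-a$, adding a constant produces $\psi_r\in\mathcal K$ with $S\psi_r=\psi_r$. Consequently

$$f_r(x,y)=e^{\psi_r(x)+\psi_r(y)}\,1\{\|x-y\|\le r\}$$

is the density, relative to $\mu\times\mu$, of a law with both marginals $\mu$. We also put $\phi_r(x)=-\log\mu(B(x,r))$. This is the image of the zero function under $S$, so it too belongs to $\mathcal K$.

*Variances.* Given $x$, draw $y$ from $\mu$ conditioned on $B(x,r)$. Differentiating (17) with $\psi=0$ gives

$$\nabla\phi_r=E[y\mid x],\qquad\nabla^2\phi_r=I-\operatorname{Cov}(y\mid x).$$

Differentiating $\phi_{\sigma r}(\sigma x)$ at $\sigma=1$, after a change of variables, gives

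$$r\,\partial_r\phi_r+\langle x,\nabla\phi_r\rangle=E[|y|^2\mid x]-D=|\nabla\phi_r|^2-\operatorname{tr}\nabla^2\phi_r.$$

In particular $|r\partial_r\phi_r|\le2|x|^2+D$, which permits differentiation under the expectation. Gaussian integration by parts gives $E\operatorname{tr}\nabla^2\phi_r=V(\phi_r)$. Hence, by (16),

$$-rI_1'(r)=2V(\phi_r)-E|\nabla\phi_r|^2\ge V(\phi_r)\ge\operatorname{Var}\phi_r.\tag{18}$$

Next let $x',y'$ each have law $\mu$, with $\|x'-y'\|\le r/\sigma$. The relative entropy of the law of $(\sigma x',\sigma y')$ with respect to $f_r\,d\mu\,d\mu$ is

$$I(x';y')+D(\sigma^2-1-2\log\sigma)-2E\psi_r(\sigma x).$$

It is nonnegative, so

$$I_2(r/\sigma)\ge2E\psi_r(\sigma x)-D(\sigma^2-1-2\log\sigma).$$

The coupling $f_r$ gives equality at $\sigma=1$. Thus $I_2(r)=2E\psi_r$. Wherever the monotone function $I_2$ is differentiable, the two sides have the same derivative at $\sigma=1$, and so

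$$-rI_2'(r)=2V(\psi_r)\ge\tfrac12\operatorname{Var}(2\psi_r).\tag{19}$$

Put $K^2=4/\gamma$. By (18) and (19), for almost every $r$, each of $\phi_r$ and $2\psi_r$ lies within $K\sqrt{-rI_j'(r)}$ of its mean $I_j(r)$ with probability at least $1-\gamma/2$. Here $j=1$ and $j=2$, respectively.

*Choice of radius.* Let $F$ be finite and nonincreasing on $[a,a+\delta]$. Then at some interior point of differentiability,

$$F+K\sqrt{-F'}\le F(a)+C.$$

Otherwise the nondecreasing function $G=F(a)-F+C$ would satisfy $G'\ge G^2/K^2$ almost everywhere. This would give $1/C\ge\int G'/G^2\ge\delta/K^2$, contrary to $C=2K^2/\delta$. By reflection, there is also a point where $F-K\sqrt{-F'}\ge F(a+\delta)-C$.

Apply these facts to $F(u)=I_j(e^u)$. Under the hypothesis of assertion 1 or 3, we obtain $r'<r$ at which $\phi_{r'}$ or $2\psi_{r'}$, respectively, is at most $L+C$ except with probability $\gamma/2$. Assertion 1 follows. For assertion 3, restrict $f_{r'}$ to the pairs for which both points satisfy this bound.

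Under the hypothesis of assertion 2 or 4, we obtain $r'>r$ with the corresponding lower bound $L-C$. Assertion 2 follows. For assertion 4, take $A=\{2\psi_{r'}<L-C\}$ and use $\int f_{r'}(x,y)\,\mu(dy)=1$.

*Infinite dimension.* Write $\|x\|=\sup_i|z_i(x)|$ with continuous linear functionals $z_i$, and put $\|x\|_m=\max_{i\le m}|z_i(x)|$. Orthonormalizing the $z_i$ in $L^2(\mu)$ produces infinitely many independent standard normal functionals $\xi_i$. The seminorm $\|x\|_m$ is a norm of $(\xi_1,\ldots,\xi_{D(m)})$, so the preceding results apply to it. Denote its rate functions by $I_j^{(m)}$.

Monotone convergence gives $I_1^{(m)}\uparrow I_1$. Data processing shows that $I_2^{(m)}$ is nondecreasing in $m$ and at most $I_2$. If its limit at $r$ is finite, the optimal densities, viewed on $X\times X$, have bounded relative entropy and are uniformly integrable. A weak $L^1$ limit point has marginals $\mu$ and range $r$. Lower semicontinuity of relative entropy then gives $I_2^{(m)}\uparrow I_2$.

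The balls for $\|\cdot\|_m$ decrease to the balls for $\|\cdot\|$. Assertion 1 follows by passing to the limit, and assertions 2 and 4 by taking one sufficiently large $m$. Assertion 3 follows by taking a weak $L^2$ limit point of the uniformly bounded partial couplings. Since balls have positive measure, assertion 2 shows that $I_1$ is finite.

Finally, fix $D_0$. The Hessian of $\phi_r$ is nonnegative, so (18) and integration by parts give, for all large $m$,

$$-r\,(I_1^{(m)})'(r)\ge\sum_{i\le D_0}E\,\partial_{ii}\phi_r=\sum_{i\le D_0}E[\xi_i(x)\xi_i(y)]\ge D_0-O(r).$$

The last term is uniform in $m$, because $\xi_1,\ldots,\xi_{D_0}$ are fixed combinations of finitely many $z_i$. Integrate in $\log r$ and let $m\to\infty$. Since $D_0$ is arbitrary, (15) follows. ∎

*Proof of Theorem 3:* Let $c>c^*$, and write $c=c'e^{4\delta}$ with $c'>c^*$ and $0<\delta<1$. Given $\gamma$, put $C'=C+\log(1/\gamma)$. For small $p$, let $u$ be the smallest number of the form $e^{-j\delta}$ with $I_1(u)\le\log(1/p)-C'$. Then $u\to0$ as $p\to0$. By (15) and (13), for all small $p$,

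$$I_1(e^{-2\delta}u)>\log(1/p)+C',\qquad I_2(c'u)\le\log(1/p)-C'.$$

With $r=e^{-3\delta}u$, assertions 2 and 3 of Lemma 4 give the hypotheses of Lemma 3(a).

Now let $c<c^*$, and choose $0<\delta<1$ with $c'=ce^{3\delta}<c^*$. There are arbitrarily small $u$ with $I_2(c'u)>I_1(u)$. Define $p$ by $\log(1/p)=I_1(u)-C'$. For small such $u$,

$$I_1(e^{\delta}u)\le\log(1/p)-C',\qquad I_2(c'u)>\log(1/p)+C'.$$

With $r=e^{2\delta}u$, assertions 1 and 4 give the hypotheses of Lemma 3(b). ∎

## VIII. Examples in Hilbert Space

In Hilbert space the critical value can be read from the covariance eigenvalues $\lambda_i$. Put

$$F_1(s)=\tfrac12\log(1+s)+\frac{s}{2(1+s)},\qquad F_2(s)=\min_{0\le\rho<1}\Big[s(1-\rho)-\tfrac12\log(1-\rho^2)\Big],$$

and $\Phi_j(\beta)=\sum_iF_j(\beta\lambda_i)$. The calculation involving $F_1$ is the usual one for a ball with a random center [20].

*Theorem 4*

Let $\mu$ be a Gaussian measure with infinite-dimensional support in a separable Hilbert space.

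(a) Its critical value satisfies

$$(c^*)^2=\inf\{a\ge1:\ \Phi_2(\beta/a)\le\Phi_1(\beta)\text{ for all large }\beta\}.\tag{20}$$

(b) For Brownian motion in $L^2[0,1]$,

$$c^*=\frac{16\,\Gamma(3/4)}{3\sqrt\pi\,\Gamma(1/4)}.$$

(c) The largest possible value of $c^*$ is $c_G$, where

$$c_G^2=\max_{0<t\le1}\frac{2\big(1-\sqrt{1-te^{t-t^2}}\big)}{t+t^2}.$$

*Remarks:* Numerical evaluation gives $1.01701$ in (b) and $c_G\approx1.03497$. Thus for Brownian features there are noiseless problems in which, for infinitely many $n$, every sample within $1.01$ times the nearest distance has the wrong category with probability close to one. With the factor $1.02$, the balanced rule attains the Cover–Hart value for every labeling.

*Proof of (a):* Let $\xi_i,\zeta_i$ be the standardized eigencoordinates of $x,y$. Put $s_i=\beta\lambda_i$, and let $\rho_i$ be the minimizer in $F_2(s_i)$, so that $s_i=\rho_i/(1-\rho_i^2)$. Define

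$$\phi_\beta(x)=\sum_i\Big[\tfrac12\log(1+s_i)+\frac{s_i\xi_i^2}{2(1+s_i)}\Big],$$

$$\psi_\beta(x)=\sum_i\Big[-\tfrac14\log(1-\rho_i^2)+\tfrac12s_i(1-\rho_i)\xi_i^2\Big].$$

Then $E\phi_\beta=\Phi_1(\beta)$ and $2E\psi_\beta=\Phi_2(\beta)$. With $W=\beta\|x-y\|^2/2$, set

$$f_1=e^{\phi_\beta(x)-W},\qquad f_2=e^{\psi_\beta(x)+\psi_\beta(y)-W}.$$

Gaussian integration, coordinate by coordinate, shows that these are probability densities relative to $\mu\times\mu$. The passage to infinitely many coordinates is by dominated convergence, since $\sum s_i<\infty$ and $s_i(1-\rho_i)<1/2$.

Under either density the pairs $(\xi_i,\zeta_i)$ are independent and Gaussian. Under $f_1$, $x$ has law $\mu$, and $\zeta_i$ given $\xi_i$ has mean $s_i\xi_i/(1+s_i)$ and variance $1/(1+s_i)$. Under $f_2$, both marginals are $\mu$ and the correlations are $\rho_i$.

Let $N=N(\beta)=\sum_i\min(s_i,1)$. It tends to infinity with $\beta$, and changes by a bounded factor when $\beta$ does. Each of $\phi_\beta$, $\psi_\beta$, and $W$ is a constant plus a sum $\sum_i b_iZ_i^2$, where the $Z_i$ are independent standard normals and $0\le b_i\le\min(s_i,1)$. So each has variance at most $2N$. For $W$ the constant is zero and $b_i\ge\min(s_i,1)/4$. Its mean $w_j$ under $f_j$ therefore lies in $[N/4,N]$. Under $f_j$,

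$$W=w_j+o_P(N),\qquad\log f_j=\Phi_j(\beta)-w_j+o_P(N).\tag{21}$$

Also $\Phi_j-w_j\ge0$, since this difference is a relative entropy.

Call the right side of (20) $a^*$. Suppose $a^*<a<c^2$, and fix a small $\delta>0$. For small $p$, choose $\beta$ (by continuity) and $r$ so that

$$\log(1/p)=\Phi_2(\beta)-w_2+\delta N,\qquad\beta c^2r^2/2=w_2+\delta N.$$

Then $\beta\to\infty$ as $p\to0$. By (21), the restriction of $f_2$ to $\{\|x-y\|\le cr,\ f_2\le\gamma/p\}$ has mass tending to one. The normalization of $f_1$ at $a\beta$ gives $\mu(B(x,r))\le\exp(a\beta r^2/2-\phi_{a\beta}(x))$. Since $\Phi_2(\beta)\le\Phi_1(a\beta)$,

$$\log\frac{\mu(B(x,r))}{p}\le-\Big(1-\frac a{c^2}\Big)\frac N4+2\delta N+o_P(N).$$

This tends to $-\infty$ if $\delta$ is small. Lemma 3(a) gives $h=0$.

Suppose instead $c^2<a<a^*$. Let $\beta\to\infty$ through values with $\Phi_2(\beta/a)>\Phi_1(\beta)$, and put

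$$\log(1/p)=\Phi_1(\beta)-w_1+\delta N,\qquad\beta r^2/2=w_1+\delta N.$$

By (21), the event $\{\|x-y\|\le r,\ f_1\le e^{-\delta N/2}/p\}$ has $f_1$-probability tending to one. Wherever its conditional probability given $x$ is at least $1/2$, we have $\mu(B(x,r))\ge pe^{\delta N/2}/2$.

The set $A=\{2\psi_{\beta/a}<\Phi_2(\beta/a)-\delta N\}$ has measure tending to zero. For $x\notin A$, the normalization of $f_2$ at $\beta/a$ gives

$$\log\frac{\mu(B(x,cr)\setminus A)}p\le-\Big(1-\frac{c^2}a\Big)\frac N4+3\delta N.$$

For small $\delta$, Lemma 3(b) gives $h=1$ when $k=1$. Comparison with Theorem 3 proves (20).

*Proof of (b):* Here $\lambda_i=(\pi(i-\frac12))^{-2}$. By Riemann sums, $\Phi_j(\beta)\sim A_j\sqrt\beta/\pi$, where $A_j=\int_0^\infty F_j(u^{-2})\,du$. Direct integration gives $A_1=3\pi/4$. Since $F_2'(s)=1-\rho$, where $\rho$ is the minimizer,

$$A_2=\int_0^\infty s^{-1/2}(1-\rho)\,ds=2\int_0^1\sqrt{\frac\rho{1-\rho^2}}\,d\rho=\frac{\sqrt\pi\,\Gamma(3/4)}{\Gamma(5/4)}.$$

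By (20), $c^*=A_2/A_1$.

*Proof of (c):* Put

$$g_1(t)=t+t^2,\qquad g_2(t)=2\big(1-\sqrt{1-te^{t-t^2}}\big).$$

For both values of $j$,

$$2F_j(s)=\min_{0<t\le1}\big[s\,g_j(t)+t^2-t-\log t\big].\tag{22}$$

For $j=1$ the minimum is at $t=1/(1+s)$. For $j=2$, substitute $1-\rho^2=te^{t-t^2}$. The ratio $g_2/g_1$ tends to one at both endpoints, so its maximum exists. By (22), $F_2(s/c_G^2)\le F_1(s)$ for all $s$, and hence $c^*\le c_G$.

For equality, give the eigenvalue $2^{-i^3}$ multiplicity $i!$, for each $i\ge1$. Let $1\le a<c_G^2$. Choose $0<t<1$ with $g_2(t)>a\,g_1(t)$, and then choose $s$ so that this $t$ is the minimizer for $F_2(s/a)$. By (22), $F_2(s/a)>F_1(s)$.

At $\beta=s2^{i^3}$, the $i$th block therefore contributes a fixed positive multiple of $i!$ to $\Phi_2(\beta/a)-\Phi_1(\beta)$. Both $F_j(u)$ are $O(u)$ at zero and $\frac12\log u+O(1)$ at infinity, so $|F_2(u/a)-F_1(u)|=O(\min(u,1))$. The other blocks thus contribute $o(i!)$. By (20), $(c^*)^2\ge a$, and letting $a\uparrow c_G^2$ completes the proof. ∎

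## IX. The $k$-NN Rule

We return to an arbitrary $\mu$ on a separable metric space and let the number of voters grow.

*Theorem 5*

Let $k_n\to\infty$ and $k_n/n\to0$. For every labeling, the balanced rule satisfies

$$\limsup_nR(n)\le R^*+2h.$$

For every $\varepsilon>0$ there is a labeling on which the error of every blind selector has upper limit at least $R^*+h^2/4-\varepsilon$.

Consequently, if any blind selector with the same $c$ and $k_n$ is consistent for all labelings under $\mu$, then so is the balanced rule.

*Proof:* Let $\hat\eta$ be the vector of vote frequencies. Given the features and the selection, the votes are independent. Hence

$$E\|\hat\eta-\eta(x)\|_{TV}\le\Delta_n+\tfrac12\sqrt{M/k}.$$

The excess risk of the plurality decision is at most twice this quantity. Lemma 2 gives the first assertion.

For the second, we may assume $h>0$. Take the set $A$ of Lemma 2 and use two categories, with $\eta_1=0$ on $A$ and $\eta_1=\frac12+\frac h4$ elsewhere. Let $v$ be the fraction of voters in $A$. Then

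$$P\{v>h/2,\ x\notin A\}\ge\tau_n(A)-h/2-\varepsilon.$$

On this event the conditional mean of $\hat\eta_1$ is at most $\frac12(1-h^2/4)$. Category 2 then wins with probability tending to one, at an excess risk of $h/2$. The upper limit of the excess risk is therefore at least $(h/2)(h/2-\varepsilon)$. ∎

For the ordinary rule, the criterion can be put in the form of a density theorem. Convergence in measure of averages over balls of equal *radius* does not suffice for consistency [7]. Balls of equal *probability* give the exact condition.

*Corollary*

Let $c=1$, and suppose that every sphere has $\mu$-measure zero. Let $B_p(x)$ be the smallest ball about $x$ of measure $p$. The following are equivalent.

1. The in-degrees of the nearest neighbor graph are uniformly integrable.
2. The Cover–Hart upper bound holds for every labeling.
3. For some nondecreasing $k_n\to\infty$ with $k_n/n\to0$, the $k_n$-NN rule is consistent for every labeling.
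4. The same holds for every $k_n\to\infty$ with $k_n/n\to0$.
5. For every set $A$, $\mu(A\cap B_p(x))/p\to1_A(x)$ in probability as $p\to0$.

*Proof:* By Theorems 2 and 5, it suffices to show that condition 5 gives $h=0$ for every sequence $k_n$, and that $h=0$ for one nondecreasing sequence gives condition 5. The two comparisons with balls of fixed measure used below appear in [8].

Put $a(p)=\int_{A^c}\mu(A\cap B_p(x))\,\mu(dx)$. Since $A$ may be replaced by its complement, condition 5 says that $a(p)/p\to0$ for every $A$. Let $e_n(A)=E[1_{A^c}(x)\,v]$, where $v$ is the fraction of voters in $A$. By Lemma 2, $h=0$ exactly when $e_n(A)\to0$ for every $A$.

Let $U$ be the measure of the ball about $x$ reaching its $(k+1)$st neighbor. Then $U$ is independent of $x$ and tends to zero in probability. Given $x$ and $U$, the $k$ voters, taken in random order, are independent draws from $\mu$ conditioned on $B_U(x)$. Thus $e_n(A)=E[a(U)/U]$, which tends to zero under condition 5.

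Conversely, given a small $p$, use (14) to choose $n$ with $2p\le k/n\le4p$. A sample point in $B_p(x)$ votes unless at least $k$ other points fall in that ball. This has probability at most $np/k\le1/2$. Therefore

$$e_n(A)\ge\frac{n\,a(p)}{2k}\ge\frac{a(p)}{8p},$$

and condition 5 follows. ∎

## X. Conclusions

For each feature distribution on a separable metric space, the Cover–Hart formula is correct up to the hub mass $h$, and no smaller constant serves for all labelings. Among selectors confined to $c$ times the nearest distance, balancing the loads is minimax, and knowledge of the categories does not improve the worst case. For infinite-dimensional Gaussian features, the value of $c$ at which the defect disappears is the extra distortion incurred by requiring a random codeword to be typical of the source.

These results concern expected error. They do not determine the behavior at $c=c^*$, or whether the Hilbert space constant $c_G$ also bounds $c^*$ in other norms.
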